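# The Mantel-Haenszel Risk Difference and the Average Treatment Effect: An Exact Condition, and a Correction That Needs No Knowledge of the Randomization Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu et al. (2024) showed that the Mantel-Haenszel (MH) risk difference estimator is asymptotically normal around the average treatment effect (ATE). They assume simple randomization, one of three regimes of stratum sizes, and restrictions on the stratum-specific effects. We strengthen their theorem in two steps. First, under simple or stratified permuted block randomization and with no regime, we find the limit law of the MH estimator and a necessary and sufficient condition for it to be centered at the ATE. Second, we remove that condition by computing the estimator within groups of equally sized strata and averaging. This estimator and its variance estimator use only the $2\times2$ tables. They allow arbitrary effect heterogeneity and any number of strata. Subject to overlap, they apply under every randomization scheme that ignores the names of the trial sites, including minimization, and the scheme need not be known. The usual Wald interval is asymptotically exact under simple and permuted block randomization. For the whole class of schemes, we find its sharp worst-case one-sided error, and we show that it is exact on average over small changes in case mix.

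*Keywords:* Average treatment effect; Covariate-adaptive randomization; Exchangeability; Sparse strata; Variance estimation.

## 1 Introduction

Trials with a binary endpoint are often analyzed as a set of $2\times2$ tables, one per stratum (Mantel and Haenszel 1959). The MH risk difference estimator is attractive because it tolerates very small strata, which arise when site is crossed with other factors. Its classical theory assumes a common risk difference (Greenland and Robins 1985; Sato 1989). Noma and Nagashima (2016) showed that it otherwise estimates a weighted average of stratum effects.

Qiu et al. (2024) connected the estimator to the ATE, and their method is now available in software (Bannick et al. 2026). Their theorem leaves four gaps. First, it restricts the stratum effects, and does not say whether the restrictions are necessary. Second, its sparse regime requires every stratum to be occupied and of bounded size, whereas independent sampling into many small strata leaves some empty. Third, its variance estimator is proved consistent only when few strata have exactly one patient in an arm, which fails when expected stratum sizes are bounded. Fourth, it covers only simple randomization.

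Other work addresses parts of this problem. With finitely many strata, Bugni et al. (2018) studied covariate-adaptive randomization, and Ye et al. (2022) showed that post-stratification has the same limit law under all common schemes. Xin et al. (2024) studied stratified estimators with a diverging number of strata. Glimm (2026) treated the MH statistic as a test of the ATE when the treated fraction is the same in every stratum. Tuvaandorj (2024) and Tian et al. (2025) proved normal approximations for any number of strata with fixed treatment totals. Tao and Zhang (2026) bounded the imbalance of minimization-type schemes with many margins; their normal limit concerns a different family of schemes with $o(\sqrt n)$ features.

This article addresses all four gaps. Theorem 1 gives the exact condition under which the MH estimator targets the ATE, and contains the theorem of Qiu et al. Theorems 2 and 3 give inference for the ATE with no such condition and no knowledge of the scheme. The key observation is that a scheme that ignores site names assigns its allocation patterns uniformly at random among sites of equal size. This supplies a randomization distribution without any analysis of the scheme's dynamics.

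The construction has precedents. Informative size is a recognized issue in cluster trials (Bugni et al. 2025), and Arkhangelsky and Imbens (2024) compare units across groups with matching group-level summaries. To our knowledge, site-label symmetry has not previously been used for inference under an unknown scheme with sparse strata.

Section 2 gives the setup, Section 3 the main results, Section 4 two extensions, and Section 5 a discussion. The Supplement contains the proofs.

## 2 Setup and Review

### 2.1 Setup

Patient $i$ has binary potential outcomes $Y_i^{(0)},Y_i^{(1)}$ and a stratum $Z_i=(S_i,X_i)$. Here $S_i$ is a site, and $X_i\in\{1,\dots,d\}$ lists the joint levels of any other factors. The number $d$ is fixed and the number of sites is unrestricted. Taking $d=1$ makes each stratum its own "site" and allows a completely arbitrary stratification.

The triples $(Y_i^{(0)},Y_i^{(1)},Z_i)$, $i\le n$, are independent and identically distributed, with a law that may depend on $n$. Given $\mathcal Z=(Z_1,\dots,Z_n)$, the assignments $A_1,\dots,A_n\in\{0,1\}$ are jointly independent of the potential outcomes. We observe $Y_i=Y_i^{(A_i)}$ and write $\mathcal D=(\mathcal Z,A_1,\dots,A_n)$.

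Stratum $k\in\{1,\dots,K\}$ has probability $\rho_k$ and contains $n_k$ patients. Of these, $n_{.ak}$ are in arm $a$, including $n_{1ak}$ responders. Define

$$p_{ak}=E(Y^{(a)}\mid Z=k),\qquad \delta_k=p_{1k}-p_{0k},\qquad v_k=\sum_{a}p_{ak}(1-p_{ak}),$$

$$\delta_{\rm ATE}=\sum_k\rho_k\delta_k,\qquad \omega_n^2=\sum_k\rho_k(\delta_k-\delta_{\rm ATE})^2,\qquad \bar\delta=\frac1n\sum_i\delta_{Z_i}.$$

Positive constants $c,C$ do not depend on $n$ and may change between lines.

### 2.2 Review: randomization schemes

Fix $\pi_1=1-\pi_0\in(0,1)$. *Simple randomization* treats patients independently with probability $\pi_1$. *Stratified permuted block randomization* assigns successive patients of each stratum from independent, uniformly shuffled blocks of fixed length $B$, with $B\pi_a$ places for arm $a$. *Minimization* (Pocock and Simon 1975) computes a weighted measure of imbalance at the new patient's site and factor levels. It picks the arm that makes this measure smaller with a fixed probability in $(1/2,1)$, and breaks ties with a fair coin.

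### 2.3 Review: MH risk difference estimator

Let $\hat\delta_k=n_{11k}/n_{.1k}-n_{10k}/n_{.0k}$, $w_k=n_{.1k}n_{.0k}/n_k$ and $W=\sum_kw_k$, with $0/0=0$. The MH estimator is $\hat\delta=\sum_kw_k\hat\delta_k/W$. Theorem 2 of Qiu et al. states that, under simple randomization,

$$\frac{\hat\delta-\delta_{\rm ATE}}{\sqrt{\sigma_n^2+\nu_n^2}}\xrightarrow{d}N(0,1),\tag{1}$$

where $\sigma_n^2=\operatorname{var}(\hat\delta\mid\mathcal D)$ and

$$W^2\nu_n^2=\sum_k(\delta_k-\delta_{\rm ATE})^2\operatorname{var}(w_k\mid\mathcal Z)+n\pi_1^2\pi_0^2\omega_n^2.$$

They assume $\epsilon<p_{ak}<1-\epsilon$. They also assume fixed $K$, or $1\le n_k\le C$ for all $k$, or a mixture of these. For the sparse strata, they require a positive fraction to contain both arms, and

$$\sum_k(\delta_k-\delta_{\rm ATE})=o(\sqrt n),\qquad \frac{\max_k(\delta_k-\delta_{\rm ATE})^2}{\sum_k(\delta_k-\delta_{\rm ATE})^2}\to0.\tag{2}$$

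## 3 Main results

### 3.1 Three assumptions

Put $M=(\log n)^2$. An occupied site is *small* if it has at most $M$ patients, and *large* otherwise. The *profile* $m(s)=(m_1,\dots,m_d)$ of site $s$ lists its stratum sizes, and $|m(s)|$ is their sum. The small sites with profile $m$ form a *class*, which has $L_m$ members. A class is *common* if $L_m\ge n^{1/4}$, and *rare* otherwise.

Within class $m$, let $f_m(a\mid x)$ be the fraction of patients at level $x$ who are in arm $a$. Among ordered pairs of distinct patients who share a site in the class and have levels $(x,y)$, let $f_m(a,b\mid x,y)$ be the fraction in arms $(a,b)$.

**Assumption 1 (Non-degeneracy).** For a fixed $\epsilon>0$: (i) $\sum_k\rho_kv_k\ge\epsilon$; (ii) $\sum_k\rho_k\min(1,n\rho_k)v_k\ge\epsilon$.

**Assumption 2 (Label invariance).** The conditional law of $(A_1,\dots,A_n)$ given $\mathcal Z$ is unchanged when the site labels are permuted.

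**Assumption 3 (Overlap).** There is a fixed $\eta>0$ such that, with probability tending to one: (i) at every large site, each combination of level and arm contains at least a fraction $\eta$ of the site's patients; (ii) in every common class, each fraction $f_m$ that is defined is at least $\eta$.

Assumption 1(ii) is needed only for the ordinary MH estimator, which discards one-patient strata. Assumption 2 allows arbitrary dependence between the assignments of different sites. It concerns only the scheme, so sites may differ arbitrarily in recruitment and response probabilities. Proposition 1 verifies Assumptions 2 and 3 for the usual schemes.

### 3.2 Asymptotic theory for the MH estimator without regimes

Let $h(0)=0$ and $h(\ell)=\operatorname{var}(n_{.1k}\mid n_k=\ell)/\ell$. For $\ell\ge1$, simple randomization gives $h(\ell)=\pi_1\pi_0$. Permuted blocks give $h(\ell)=\pi_1\pi_0\ell'(B-\ell')/\{(B-1)\ell\}$, where $\ell'=\ell\bmod B$. Define

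$$\beta_n=\sum_kE\{h(n_k)\}(\delta_k-\delta_{\rm ATE}),\qquad \theta_n=\delta_{\rm ATE}-\frac{\beta_n}{EW},\qquad \tau_n^2=\frac{\operatorname{var}\{\sum_kw_k(\hat\delta_k-\theta_n)\}}{(EW)^2}.$$

**Theorem 1.** *Suppose that randomization is simple or by stratified permuted blocks, and that Assumption 1(ii) holds. Then $EW\asymp n$, $\tau_n\asymp n^{-1/2}$, and*

$$(\hat\delta-\theta_n)/\tau_n\xrightarrow{d}N(0,1).$$

*Consequently, $\hat\delta-\delta_{\rm ATE}\xrightarrow{p}0$ if and only if $\beta_n=o(n)$, and $(\hat\delta-\delta_{\rm ATE})/\tau_n\xrightarrow{d}N(0,1)$ if and only if $\beta_n=o(\sqrt n)$.*

**Corollary 1.** *Suppose that randomization is simple, Assumption 1(ii) holds, and the expected number of empty strata is $o(\sqrt n)$. Then (1) holds if and only if $\sum_k(\delta_k-\delta_{\rm ATE})=o(\sqrt n)$. The last two hypotheses hold whenever $\epsilon<p_{ak}<1-\epsilon$ and all strata are occupied with probability tending to one.*

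Thus the theorem of Qiu et al. is a special case. In their setting, the first condition in (2) is necessary. The second condition and the bound on stratum sizes can be dropped.

Theorem 1 also quantifies the benefit of blocking. Under either scheme, $K=o(\sqrt n)$ gives $\beta_n=o(\sqrt n)$ for arbitrary effects. Under blocks with $\min_k\rho_k\ge c/K$, the weaker condition $K=o(n^{3/4})$ suffices, because $Eh(n_k)\le CE(n_k+1)^{-1}\le CK/n$.

When many strata can be empty, (2) no longer ensures consistency. Under simple randomization, take $n/6$ strata of each expected size $1,2,3$, with effects $0.4,-0.8,0.4$ respectively. Then $\delta_{\rm ATE}=0$ and (2) holds, but

$$\hat\delta\xrightarrow{p}\frac{0.4\,(e^{-1}-2e^{-2}+e^{-3})}{3+e^{-1}+e^{-2}+e^{-3}}\approx0.017.$$

To remove the condition on the effects, the estimator has to change.

### 3.3 Size-standardized MH estimator and its variance estimator

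Divide the occupied strata into *groups*. Each stratum of a large site is a group by itself. Within each class, the strata at the same level $x$ form a group. Let $N_g$ be the number of patients in group $g$.

Let $\hat\delta_g$ be the MH estimate from the strata in $g$. If these strata have one patient each, first merge them into one table. Set $\hat\delta_g=0$ if the total MH weight is zero. The *size-standardized MH estimator* is

$$\tilde\delta=\sum_g\frac{N_g}{n}\hat\delta_g.$$

It always lies in $[-1,1]$. When $d=1$ and all strata have the same size between $2$ and $M$, it equals $\hat\delta$. When all sites are large, it is the post-stratification estimator.

Let $\bar A_i$ be the treated fraction in patient $i$'s table, after any merging. Then $n\tilde\delta=\sum_i\alpha_iY_i$, where

$$\alpha_i=\frac{N_g(A_i-\bar A_i)}{\sum_{j\in g}(A_j-\bar A_j)^2},\qquad i\in g.$$

Let $e_i$ be $Y_i$ minus the response proportion in the same group and arm. For a small site $s$, put

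$$H_s=\Big(\sum_{i\in s}\alpha_ie_i\Big)^2-\sum_{\substack{i,j\in s\\ i\ne j}}\frac{(2A_i-1)(2A_j-1)\,e_ie_j}{f_{m(s)}(A_i,A_j\mid X_i,X_j)}.$$

For a large site, put $H_s=\sum_{i\in s}\alpha_i^2e_i^2$. The variance estimator and Wald statistic are

$$\hat V=\frac1n\sum_sH_s+\frac1n\sum_gN_g(\hat\delta_g-\tilde\delta)^2,\qquad T_n=\frac{\sqrt n(\tilde\delta-\delta_{\rm ATE})}{\sqrt{\hat V}}.$$

Neither estimator uses the scheme, its target allocation ratio, or the order of enrollment.

Let $\mathcal T_s$ be the vector of treatment totals in the strata of site $s$. Let $\mathcal G$ record all stratum sizes, the vector $\mathcal T_s$ of each large site, and the *unordered* collection of vectors $\mathcal T_s$ in each class. Put $V_n=n\operatorname{var}(\tilde\delta\mid\mathcal G)$. We call the scheme *stable* if $V_n/\bar V_n\xrightarrow{p}1$ for some constants $\bar V_n$.

**Theorem 2.** *Suppose that Assumptions 1(i), 2 and 3 hold.*

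*(a) With probability tending to one,*

$$\frac\epsilon2\le V_n\le C\Big\{1+\frac1n\sum_{s\text{ small}}|m(s)|^2\Big\}.$$

*Moreover,*

$$\sup_z\Big|P\big\{\sqrt{n/V_n}\,(\tilde\delta-\bar\delta)\le z\mid\mathcal G\big\}-\Phi(z)\Big|\xrightarrow{p}0.$$

*(b) $\hat V=V_n+\omega_n^2+o_p(1)$.*

*(c) If the scheme is stable, then $T_n\xrightarrow{d}N(0,1)$.*

Nothing like (2) is assumed, and $K$ may exceed $n$. Part (a) gives $\tilde\delta-\delta_{\rm ATE}=O_p(n^{-1/2}\log n)$ under every scheme covered. The logarithm disappears when $\sum_{s\text{ small}}|m(s)|^2=O_p(n)$. This includes trials with a few large sites and any number of sites of bounded expected size.

**Proposition 1.** *(a) Take $d=1$ and arbitrary stratum probabilities. Under simple randomization, or stratified permuted blocks with at least two places per arm, Assumptions 2 and 3 hold. If Assumption 1(i) also holds, the scheme is stable and $V_n=O_p(1)$.*

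*(b) Suppose that $P(X=x\mid S=s)\ge\eta_0$ and $P(A_i=a\mid\mathcal Z,A_1,\dots,A_{i-1})\ge\eta_0$ for all $x,s,i,a$ and a fixed $\eta_0>0$. Then Assumption 3 holds, uniformly over the site probabilities. In particular, under the first condition, minimization satisfies Assumptions 2 and 3.*

Overlap alone would not suffice. Suppose patients are treated independently with unknown stratum-specific probabilities bounded away from zero and one. For $K\lesssim n\log n$, Zeng et al. (2024, Theorem 2) show that the minimax mean squared error for $E(Y^{(1)})$ is then at least of order $\{K/(n\log n)\}^2$. Label invariance excludes such schemes.

## 4 Extensions

### 4.1 Inference without stability

Stability is difficult to check for a complicated or undisclosed scheme. The next theorem describes what happens without it.

Let $P_t$ be the model with stratum probabilities proportional to $\rho_ke^{t\delta_k}$, the same $p_{ak}$, and the same scheme. Under $P_t$, the statistic $T_n$ is centered at the ATE of $P_t$.

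**Theorem 3.** *Suppose that Assumptions 1(i), 2 and 3 hold.*

*(a) For every $z>0$,*

$$\limsup_{n\to\infty}P(T_n>z)\le1-\Phi(z)+\tfrac14e^{-z^2/2},\tag{3}$$

*and the same holds for $-T_n$. The right side is the supremum of the left side over all populations and schemes satisfying the assumptions for some $\epsilon,\eta>0$.*

*(b) Let $t_n\to0$ and $\sqrt n\,t_n\to\infty$, and suppose that Assumption 3 holds uniformly for $|t|\le t_n$. Then, for every $z$,*

$$\frac1{2t_n}\int_{-t_n}^{t_n}P_t(T_n\le z)\,dt\to\Phi(z).$$

At $z=2.36$, the bound in (3) is below $0.025$. Hence $\tilde\delta\pm2.36\sqrt{\hat V/n}$ has asymptotic coverage at least 95% under every scheme covered.

Part (b) shows that the critical value $1.96$ is exact on average over a shrinking range of case mixes. Its uniformity condition holds in the settings of Proposition 1. The idea of averaging coverage over nearby parameters comes from Woodroofe's (1986) work on sequential experiments.

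### 4.2 The ordinary MH estimator under label-invariant schemes

Let $W_g=\sum_{k\in g}w_k$, and let $\bar\delta_g$ be the average of $\delta_k$ over $k\in g$. Suppose that Assumptions 2 and 3 hold and $n/W=O_p(1)$. Since $W_g\le N_g$, equation (S3) below gives

$$\hat\delta-\delta_{\rm ATE}=\sum_g\frac{W_g}{W}(\bar\delta_g-\delta_{\rm ATE})+o_p(1).$$

Thus heterogeneity within groups never makes the MH estimator inconsistent. Any inconsistency comes from the weights $W_g/W$, which $\tilde\delta$ replaces by $N_g/n$.

## 5 Discussion

Our findings are as follows.

1. Under simple or permuted block randomization, the MH estimator is asymptotically centered at the ATE exactly when $\beta_n=o(\sqrt n)$.
2. Size standardization removes all restrictions on effect heterogeneity. Its variance estimator remains consistent when most strata have at most one patient in an arm.
3. The same analysis applies to every label-invariant scheme with overlap. For a 95% interval, doing without stability raises the critical value from $1.96$ to at most $2.36$.

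These results are asymptotic, and we have not studied finite-sample performance. The number of profiles grows quickly with $d$, so one should take $d=1$ whenever the scheme treats all strata symmetrically. We have not proved that minimization is stable, so inference under minimization rests on Theorem 3. Blocks with a single place for an arm are covered by Theorem 1 but not by Proposition 1.

## Supplement: Technical proofs

We use three standard results.

**(F1)** If changing one of $n$ independent arguments changes a function by at most $b$, its variance is at most $nb^2/2$ (Efron and Stein 1981).

**(F2)** Let $(a_{ij})$ be an $L\times L$ array with $L\ge3$, and let $\tilde a_{ij}$ be its doubly centered version. For a uniform permutation $\Pi$, the sum $\sum_ia_{i\Pi(i)}$ has variance $\sum\tilde a_{ij}^2/(L-1)$ (Hoeffding 1951). Its Wasserstein distance from the normal law with the same mean and variance is at most $C\sum|\tilde a_{ij}|^3/\sum\tilde a_{ij}^2$, for an absolute constant $C$ (Goldstein 2007). This is at most $4C\max|a_{ij}|$.

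**(F3)** Consider a martingale difference array with $n$ uniformly bounded terms in row $n$. If the average conditional variance converges in probability to a constant $v$, the row sum divided by $\sqrt n$ converges to $N(0,v)$ (Hall and Heyde 1980, Corollary 3.1).

### S1 Proof for Theorem 1

Regard simple randomization as using independent random blocks of length one. Direct calculation gives

$$\mu(\ell):=E(w_k\mid n_k=\ell)=\pi_1\pi_0\ell-h(\ell).$$

Under both schemes, $0\le h\le\pi_1\pi_0$ and $h(\ell+1)-h(\ell)\to0$. It follows from the display that $\theta_n=\sum_kE(w_k)\delta_k/EW\in[-1,1]$. Put

$$\gamma_k=\delta_k-\theta_n,\qquad U=\sum_kw_k(\hat\delta_k-\theta_n),\qquad U_2=E(U\mid\mathcal Z)=\sum_k\gamma_k\mu(n_k),\qquad U_1=U-U_2.$$

Then $EU=0$, and $\hat\delta-\theta_n=U/W$ when $W>0$.

**(a) Lower bounds and the denominator.** Jensen's inequality gives

$$E(w_k^2/n_{.ak}\mid\mathcal Z)\ge\mu(n_k)^2/n_k\ge c\,n_kI(n_k\ge2).$$

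Also, $E\{n_kI(n_k\ge2)\}=n\rho_k\{1-(1-\rho_k)^{n-1}\}\ge cn\rho_k\min(1,n\rho_k)$. By Assumption 1(ii),

$$\operatorname{var}U\ge E\operatorname{var}(U\mid\mathcal D)=\sum_{k,a}p_{ak}(1-p_{ak})E(w_k^2/n_{.ak})\ge cn.$$

Since $\operatorname{var}(U\mid\mathcal D)\le W/4$, we also have $cn\le EW\le n$.

Given $\mathcal Z$, strata are independent and $w_k$ is a 1-Lipschitz function of $n_{.1k}$. Hence $\operatorname{var}(W\mid\mathcal Z)\le Cn$. By (F1), $\operatorname{var}E(W\mid\mathcal Z)\le Cn$. Therefore $W/EW\xrightarrow{p}1$.

**(b) The term $U_1$.** Let $R_i=Y_i-\theta_nA_i-E(Y_i-\theta_nA_i\mid\mathcal Z)$. The subtracted mean is constant within each stratum. Thus $w_k(\hat\delta_k-\theta_n)=P_k-Q_k$, where

$$P_k=\sum_{i\in k}(A_i-\pi_1)R_i,\qquad Q_k=\frac1{n_k}\sum_{i\in k}(A_i-\pi_1)\sum_{i\in k}R_i.$$

Given $\mathcal Z$, each sum in $Q_k$ consists of independent, bounded, centered block contributions, so its fourth moment is at most $Cn_k^2$. Hence $E(Q_k^2\mid\mathcal Z)\le C$. Complete blocks are identically distributed, so $\operatorname{var}(P_k\mid\mathcal Z)=a_kn_k+O(1)$ for constants $0\le a_k\le C$. Therefore

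$$\operatorname{var}(U_1\mid\mathcal Z)=\sum_k\{a_kn_k+\psi_k(n_k)\},\qquad|\psi_k(\ell)|\le C\sqrt\ell.$$

For fixed $J$, the terms $\psi_k(n_k)$ with $n_k>J$ total at most $Cn/\sqrt J$ in absolute value. The rest of the sum has variance $O(n)$ by (F1). Letting $n\to\infty$ and then $J\to\infty$ gives $\operatorname{var}(U_1\mid\mathcal Z)=\operatorname{var}U_1+o_p(n)$.

Now delete from $U_1$ the centered terms $Q_k-E(Q_k\mid\mathcal Z)$ with $n_k>n^{1/4}$. Their total variance is $O(n^{3/4})$. What remains is a sum of conditionally independent centered terms, one for each smaller stratum and one for each block of a larger stratum. Each is bounded by $Cn^{1/4}$, and their total variance is $O(n)$. Lyapunov's argument gives, for every real $\lambda$,

$$E\big(e^{\mathrm i\lambda U_1/\sqrt n}\mid\mathcal Z\big)-e^{-\lambda^2\operatorname{var}(U_1)/(2n)}\xrightarrow{p}0.\tag{S1}$$

**(c) The term $U_2$.** Let $N_{ki}$ count stratum $k$ among the first $i-1$ patients, and let $B_{ki}\sim{\rm Bin}(n-i,\rho_k)$ be independent of them. Put

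$$u_i(k)=\gamma_kE\{\mu(N_{ki}+B_{ki}+1)-\mu(N_{ki}+B_{ki})\mid N_{ki}\}.$$

The $i$th increment of the martingale $E(U_2\mid Z_1,\dots,Z_i)$ is $u_i(Z_i)-\sum_k\rho_ku_i(k)$. It is bounded, and its conditional variance is

$$\sum_k\rho_ku_i(k)^2-\Big\{\sum_k\rho_ku_i(k)\Big\}^2.$$

Split both sums according to whether $n\rho_k>n^{1/4}$. For such strata, $E|u_i(k)-\pi_1\pi_0\gamma_k|\to0$ uniformly, because $N_{ki}+B_{ki}\sim{\rm Bin}(n-1,\rho_k)$ and the increments of $h$ tend to zero. For the other strata, changing one $Z_j$ changes their part of either sum by at most $Cn^{-3/4}$. By (F1), that part has variance $O(n^{-1/2})$.

The conditional variance therefore differs from its mean by $o(1)$ in $L^1$, uniformly in $i$. By (F3), $U_2/\sqrt n\xrightarrow{d}N(0,v)$ along every subsequence on which $\operatorname{var}(U_2)/n\to v$.

**(d) Conclusion.** We have shown that $cn\le\operatorname{var}U=\operatorname{var}U_1+\operatorname{var}U_2\le Cn$. Since $U_2$ is a function of $\mathcal Z$, combining (S1) with step (c) along subsequences gives $U/\sqrt{\operatorname{var}U}\xrightarrow{d}N(0,1)$. Step (a) and Slutsky's lemma give the limit law. Both equivalences follow from $\theta_n-\delta_{\rm ATE}=-\beta_n/EW$. ∎

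### S2 Proof for Corollary 1

Let $N_\emptyset$ be the number of empty strata and $\kappa=EN_\emptyset$. For $k\ne l$, $(1-\rho_k-\rho_l)^n\le(1-\rho_k)^n(1-\rho_l)^n$. Hence $EN_\emptyset^2\le\kappa+\kappa^2=o(n)$. Under simple randomization,

$$\beta_n=\pi_1\pi_0\sum_k(\delta_k-\delta_{\rm ATE})+O(\kappa),\qquad U_2=\pi_1\pi_0\Big\{\sum_i\gamma_{Z_i}-\sum_k\gamma_k+\sum_k\gamma_kI(n_k=0)\Big\}.$$

Thus $\operatorname{var}U_2=n\pi_1^2\pi_0^2\omega_n^2+o(n)$. The law of total variance gives

$$\operatorname{var}U=E(W^2\sigma_n^2)+E\sum_k\gamma_k^2\operatorname{var}(w_k\mid\mathcal Z)+\operatorname{var}U_2.$$

As computed by Qiu et al., $\operatorname{var}(w_k\mid n_k=\ell)=\pi_1\pi_0(1-1/\ell)\{\ell-1-(4\ell-6)\pi_1\pi_0\}$ for $\ell\ge1$. This is Lipschitz in $\ell$. Likewise, $w_k^2/n_{.ak}$ is Lipschitz in $(n_{.0k},n_{.1k})$. By (F1), each of the two quantities under expectations is within $O_p(\sqrt n)$ of its mean.

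If $\beta_n=O(\sqrt n)$, then $\theta_n-\delta_{\rm ATE}\to0$, and so $(\sigma_n^2+\nu_n^2)/\tau_n^2\xrightarrow{p}1$. In this case Theorem 1 shows that (1) is equivalent to $\beta_n=o(\sqrt n)$. If instead $|\beta_n|/\sqrt n\to\infty$ along a subsequence, the statistic in (1) diverges along it, because $\sigma_n^2+\nu_n^2=O_p(n^{-1})$.

Finally, the Cauchy-Schwarz inequality gives $P(N_\emptyset>0)\ge\kappa/(1+\kappa)$. If this probability tends to zero, then $\kappa\to0$ and $\min_kn\rho_k\to\infty$. This proves the last assertion. ∎

### S3 Proof for Theorem 2

**Lemma S1.** *Under Assumption 2 and given $\mathcal G$, the vectors $\mathcal T_s$ are arranged uniformly at random within each class, independently across classes.*

*Proof.* Take a permutation of the sites that preserves every class and fixes all other sites. Apply it to the site labels in a realization of $\mathcal D$. Every $n_k$ is unchanged, so the probability $\prod_k\rho_k^{n_k}$ of the stratum sequence is unchanged. The conditional probability of the assignments is unchanged by Assumption 2. The operation preserves $\mathcal G$ and permutes the $\mathcal T_s$. These permutations act transitively on the arrangements compatible with $\mathcal G$, so all arrangements are equally likely. ∎

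Given the treatment totals, the responder counts are independent binomials. Hence different classes and large sites are independent given $\mathcal G$, and the conditional law of the tables does not involve the $\rho_k$.

**Lemma S2.** *For each site $s$ in a class with $L_m\ge3$, let $F_s$ be a function of $s$, its tables and $\mathcal G$, with $|F_s|\le b$. Then $\operatorname{var}(\sum_sF_s\mid\mathcal G)\le3L_mb^2$.*

*Proof.* Given all treatment totals, the terms are independent and their total variance is at most $L_mb^2$. Their conditional mean is a permutation sum by Lemma S1. By (F2), its variance is at most $L_m^2b^2/(L_m-1)\le2L_mb^2$. ∎

**Reductions.** We work on the event in Assumption 3, which is determined by $\mathcal G$.

There are at most $(M+1)^d$ classes, so the rare classes contain $N_*\le n^{1/4}M(M+1)^d$ patients. In every group, $\sum_{i\in g}|\alpha_i|\le2N_g$. In every class, the sum of $1/f_m$ over ordered pairs is at most four times the number of pairs. The rare classes therefore contribute $O(N_*)=o(\sqrt n)$ to $n(\tilde\delta-\bar\delta)$. They contribute $O(N_*^2+MN_*)=o(n)$ to $nV_n$ and to $\sum_sH_s$. We omit them from these sums below.

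All remaining patients have $|\alpha_i|\le2/\eta$. For large sites and merged tables, this is immediate from overlap. For a group with $m_x\ge2$, it follows from

$$W_g=L_m(m_x-1)f_m(1,0\mid x,x)\ge\eta N_g/2.$$

**(a) Conditional normality.** Let $p_i=p_{A_iZ_i}$. For each site $s$, define vectors $b_s$ and $q_s$, indexed by arm $a$ and stratum $k$ of the site, with entries

$$b_{ak}=\sum_{i\in k:\,A_i=a}\alpha_i\qquad\text{and}\qquad p_{ak},$$

respectively. At a large site, $b_{ak}=(2a-1)n_k$. In a common class, the average $\bar b_m$ of the $b_s$ has these same entries, by the definition of $\alpha_i$. Thus $\bar b_m^\top q_s=\sum_{i\in s}\delta_{Z_i}$, and

$$n(\tilde\delta-\bar\delta)=D_1+D_2+o(\sqrt n),\qquad D_1=\sum_i\alpha_i(Y_i-p_i),\qquad D_2=\sum_m\sum_{s\in m}(b_s-\bar b_m)^\top q_s.$$

By Lemma S1, the $b_s$ are uniformly permuted within classes. Hence $D_1$ and $D_2$ are centered and uncorrelated given $\mathcal G$.

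Let $\Sigma_m=L_m^{-1}\sum_{s\in m}(b_s-\bar b_m)(b_s-\bar b_m)^\top$, and let $\tilde q_s$ be $q_s$ minus its class average. The conditional variances of $D_1$ and, by (F2), of $D_2$ are

$$nV_{n1}=\sum_{k,a}E\Big(\frac{b_{ak}^2}{n_{.ak}}\,\Big|\,\mathcal G\Big)p_{ak}(1-p_{ak}),\qquad nV_{n2}=\sum_m\frac{L_m}{L_m-1}\sum_{s\in m}\tilde q_s^\top\Sigma_m\tilde q_s.\tag{S2}$$

Therefore $V_n=V_{n1}+V_{n2}+o(1)$. Jensen's inequality gives $E(b_{ak}^2/n_{.ak}\mid\mathcal G)\ge n_k$. Hence $V_{n1}\ge n^{-1}\sum_iv_{Z_i}-o(1)$, which exceeds $\epsilon/2$ with probability tending to one. The upper bound on $V_n$ follows from $V_{n1}\le C$ and $\|b_s\|\le C|m(s)|$.

Given $\mathcal D$, the terms of $D_1$ are independent and bounded. By Lemma S2, their total variance is $nV_{n1}+O_p(M\sqrt n)$. The Berry-Esseen theorem shows that the law of $D_1$ given $\mathcal D$ is within $o_p(1)$ of $N(0,nV_{n1})$ in Kolmogorov distance. Since $D_2$ is a function of $\mathcal D$,

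$$\sup_y\Big|P(D_1+D_2\le y\mid\mathcal G)-E\Big\{\Phi\Big(\frac{y-D_2}{\sqrt{nV_{n1}}}\Big)\,\Big|\,\mathcal G\Big\}\Big|\xrightarrow{p}0.$$

Apply (F2) to each class and add the errors. Given $\mathcal G$, the Wasserstein distance from $D_2$ to $N(0,nV_{n2})$ is $O(M^{d+1})$. Replacing $D_2$ by this normal variable changes the last expectation by $O(M^{d+1}/\sqrt n)$, and turns it into $\Phi(y/\sqrt{nV_{n1}+nV_{n2}})$. This proves (a).

**(b) Consistency of the variance estimator.** Let $\bar p_{ag}$ be the average of $p_{ak}$ over $k\in g$. For $i\in g$, put $e_i^*=Y_i-\bar p_{A_ig}$ and $\Delta_i=\delta_{Z_i}-\bar\delta_g$. Let $H_s^*$ be $H_s$ with $e_i^*$ in place of $e_i$.

*Common classes.* By Lemmas S1 and S2, the response proportion in group $g$ and arm $a$ has conditional mean $\bar p_{ag}$ and conditional variance at most $C/L_m$. Hence

$$\sum_s|H_s-H_s^*|=O_p\Big(M^2\sum_m\sqrt{L_m}\Big)=o_p(n).$$

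Since $|H_s^*|\le CM^2$, Lemma S2 also shows that $\sum_sH_s^*$ is within $O_p(M^2\sqrt n)$ of its conditional mean. We now compute that mean.

We have $\sum_{i\in s}\alpha_ie_i^*=\sum_{i\in s}\alpha_i(Y_i-p_i)+b_s^\top\tilde q_s$ and $\bar b_m^\top\tilde q_s=\sum_{i\in s}\Delta_i$. The squared term in $H_s^*$ therefore has conditional mean

$$E\Big\{\sum_{i\in s}\alpha_i^2p_i(1-p_i)\,\Big|\,\mathcal G\Big\}+\tilde q_s^\top\Sigma_m\tilde q_s+\Big(\sum_{i\in s}\Delta_i\Big)^2.$$

By Lemma S1, among the pairs at site $s$ with levels $(x,y)$, the expected fraction in arms $(a,b)$ is $f_m(a,b\mid x,y)$. This positive factor cancels the denominator in $H_s^*$. Given $\mathcal D$, the mean of $e_i^*e_j^*$ for such a pair is the product of the $(a,x)$ and $(b,y)$ entries of $\tilde q_s$. Summing over the four pairs of arms with their signs, the subtracted term has conditional mean $\sum_{i\ne j\in s}\Delta_i\Delta_j$.

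The common classes thus contribute their share of (S2), plus $\sum_i\Delta_i^2$, plus $o_p(n)$. Here the factors $L_m/(L_m-1)$ cost only $O(M^2)$ per class.

*Large sites.* Each stratum has $n_k\ge\eta M$, so $\sum_k\sqrt{n_k}\le Cn/\sqrt M=o(n)$. The sum of $H_s$ over large sites differs from their share of $nV_{n1}$ by at most $C\sum_{k,a}n_k|n_{1ak}/n_{.ak}-p_{ak}|$. This has conditional mean at most $C\sum_k\sqrt{n_k}=o(n)$. At these sites, $\Delta_i=0$.

*Between groups.* The conditional mean of $N_g|\hat\delta_g-\bar\delta_g|$ is at most $C\sqrt{N_g}$ at a large site. In a common class, it is at most $CM\sqrt{L_m}$, by Lemmas S1 and S2. The rare classes add at most $2N_*$ in total. Hence

$$\sum_gN_g|\hat\delta_g-\bar\delta_g|=o_p(n).\tag{S3}$$

All effects and estimates lie in $[-1,1]$, so $\sum_gN_g(\hat\delta_g-\tilde\delta)^2=\sum_gN_g(\bar\delta_g-\bar\delta)^2+o_p(n)$. Finally,

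$$\sum_i\Delta_i^2+\sum_gN_g(\bar\delta_g-\bar\delta)^2=\sum_i(\delta_{Z_i}-\bar\delta)^2=n\omega_n^2+o_p(n).$$

Adding the three contributions proves (b).

**(c) The Wald statistic.** Put

$$\xi_n=\sqrt{n/V_n}\,(\tilde\delta-\bar\delta),\qquad\zeta_n=\sqrt n(\bar\delta-\delta_{\rm ATE}),\qquad r_n=\frac{\omega_n}{\sqrt{V_n+\omega_n^2}}.$$

It suffices to consider subsequences on which $\omega_n\to\omega$. If $\omega=0$, then $T_n=\xi_n+o_p(1)$. Otherwise,

$$T_n=\sqrt{1-r_n^2}\;\xi_n+r_n\,\zeta_n/\omega_n+o_p(1).\tag{S4}$$

Since $\zeta_n$ is determined by $\mathcal G$, part (a) and the ordinary central limit theorem give $(\xi_n,\zeta_n/\omega_n)\xrightarrow{d}(\xi,\zeta)$, a pair of independent standard normal variables. Under stability, $r_n$ converges in probability to a constant along a further subsequence. This proves (c). ∎

### S4 Proof for Proposition 1

Each named scheme uses site labels only to determine which patients share a site. Hence Assumption 2 holds.

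**Overlap in part (b).** Condition on $S_1,\dots,S_n$. By Hoeffding's inequality, each level at a given large site holds at least a fraction $\eta_0/2$ of the site's patients, except with probability $Ce^{-cM}$. Now condition on $\mathcal Z$. By Azuma's inequality, each arm receives at least a fraction $\eta_0/2$ of such a stratum, with the same form of error bound. Since $ne^{-cM}\to0$, Assumption 3(i) follows.

Next, take two patients at one site, with $i$ enrolled before $j$. Let $I_i,I_j$ indicate that they receive specified arms, and let $\chi_i=I_i-E(I_i\mid\mathcal Z,A_1,\dots,A_{i-1})$, with $\chi_j$ defined likewise. Then

$$I_iI_j\ge\eta_0^2+\eta_0\chi_i+I_i\chi_j.$$

Average this over the pairs defining $f_m(a,b\mid x,y)$. The fraction is at least $\eta_0^2$ plus a martingale with at most $L_mM$ nonzero increments, each bounded by $1/L_m$. In a common class, this martingale has variance at most $Mn^{-1/4}$. The fractions $f_m(a\mid x)$ are handled in the same way, using $I_i\ge\eta_0+\chi_i$. Chebyshev's inequality and a union bound over $O(M^d)$ fractions give Assumption 3(ii).

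**Overlap in part (a).** Simple randomization is covered by part (b). Under blocks, $|n_{.ak}-\pi_an_k|\le B$, which gives Assumption 3(i). Any two patients of a stratum receive any specified arms with probability bounded away from zero. Strata are independent given $\mathcal Z$, so each fraction has conditional variance at most $1/L_m$. The same union bound gives Assumption 3(ii).

**Boundedness in part (a).** We know that $V_{n1}\le C$. For $m\ge2$, the entries of $b_s$ are $\pm mw_k/\bar w_m$, where the class average $\bar w_m$ is at least $\eta m/2$. For $m=1$, they are bounded. By (S2),

$$nV_{n2}\le Cn+C\sum_k(w_k-\pi_1\pi_0n_k)^2\le Cn+C\sum_k(n_{.1k}-\pi_1n_k)^2=O_p(n).$$

**Stability in part (a).** Over the large strata, $n_{.ak}/n_k\to\pi_a$ uniformly in probability. Their contribution to $nV_n$ is therefore

$$\sum_kn_kI(n_k>M)\sum_a\frac{p_{ak}(1-p_{ak})}{\pi_a}+o_p(n).$$

The leading sum has variance $O(nM^2)$ by (F1).

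For each $m\le M$, consider the class totals of $1$, $p_{ak}$, $p_{ak}p_{a'k}$, and $I(n_{.1k}=j)$ for $0\le j\le m$. Each total has variance $O(n)$, by conditional independence given $\mathcal Z$ and (F1). With probability tending to one, overlap holds and all $O(M^2)$ totals are within $n^{2/3}$ of their means. Work on this event.

A class with $EL_m\le n^{5/6}$ contributes at most $CM^2n^{5/6}$ to $nV_n$. Every other class is common, and its averages of the listed quantities are within $Cn^{-1/6}$ of constants. By (S2), it contributes $L_m\Lambda_m+O(M^2)$. Here $\Lambda_m$ is a polynomial of bounded degree in these averages and in $1/\bar w_m$, or in the $1/f_m(a\mid1)$ when $m=1$. Its coefficients have absolute sum at most $M^C$, and the reciprocals are at most $1/\eta$.

Each class contribution therefore varies by at most $CM^Cn^{5/6}$ over the event. Summing over classes shows that $V_n$ is within $o_p(1)$ of a deterministic sequence. With the lower bound in Theorem 2(a), this proves stability. ∎

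### S5 Proof for Theorem 3

As in Section S3, pass to a subsequence with $\omega_n\to\omega$. If $\omega=0$, then $T_n=\xi_n+o_p(1)$, uniformly over the tilts in part (b). Both (3) and part (b) are then immediate. So assume $\omega>0$, and recall that (S4) did not use stability.

**(a) Upper bound.** For $z>0$, we have $\max_{0\le r\le1}(\sqrt{1-r^2}\,\xi+r\zeta)>z$ exactly when $\xi_+^2+\zeta_+^2>z^2$. The positive quadrant contributes $e^{-z^2/2}/4$ to the probability of this event. Each adjacent quadrant contributes $\{1-\Phi(z)\}/2$. Together with (S4), this gives (3). The proof for $-T_n$ is the same.

**Sharpness.** Take $d=1$ and two strata with probabilities $1/3$ and $2/3$. For a small $p>0$, set $p_{11}=p_{02}=1-p$ and $p_{01}=p_{12}=p$. Then $\omega^2=8(1-2p)^2/9$. With probability tending to one,

$$\zeta_n/\omega=\{\min(n_1,n_2)-n/3\}\big/\sqrt{2n/9}.$$

The right side does not depend on the labels. Given $\mathcal Z$, treat patients independently with a probability $\pi\in[\eta_0,1/2]$ that is a continuous function of it. This scheme satisfies Assumptions 2 and 3, and $V_n=p(1-p)/\{\pi(1-\pi)\}+o_p(1)$.

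Let $r(\cdot)$ be any continuous function with values in a compact subset of $(0,1)$. Taking $p$ and then $\eta_0$ small enough, we can choose $\pi$ so that $r_n=r(\zeta_n/\omega)+o_p(1)$. By (S4),

$$P(T_n>z)\to P\big\{\sqrt{1-r(\zeta)^2}\,\xi+r(\zeta)\zeta>z\big\}.$$

Now let $r(y)$ approach $\min(y_+/z,1)$. The conditional probability given $\zeta$ tends to $1-\Phi(z)$ for $\zeta<0$, to $1-\Phi(\sqrt{z^2-\zeta^2})$ for $0<\zeta<z$, and to $1$ for $\zeta>z$. This equals $P(\xi_+^2+\zeta_+^2>z^2\mid\zeta)$, so dominated convergence proves sharpness.

**(b) Average coverage.** Draw $t$ uniformly from $[-t_n,t_n]$, and draw the data from $P_t$. Theorem 2 holds along every sequence of such $t$, hence uniformly. The variance of $\delta_Z$ under $P_t$ is $\omega_n^2(t)=\omega_n^2+O(t_n)$. Therefore (S4) holds under the mixture, with $\zeta_n$ centered at the ATE of $P_t$. Moreover, $\xi_n$ is asymptotically standard normal and independent of $(r_n,\zeta_n)$.

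By Lemma S1, $r_n$ is a function of $\mathcal D$ that does not involve $t$. The exponential form of $P_t$ gives

$$\partial_t\log P_t(\mathcal D)=\sqrt n\,\zeta_n,\qquad\partial_t\zeta_n=-\sqrt n\,\omega_n^2(t).$$

Hence, for continuous $u$ on $[0,1]$ and real $\lambda$,

$$\frac1{\sqrt n}\frac{d}{dt}E_t\{u(r_n)e^{\mathrm i\lambda\zeta_n}\}=E_t\big[u(r_n)\{\zeta_n-\mathrm i\lambda\omega_n^2(t)\}e^{\mathrm i\lambda\zeta_n}\big].$$

The average of the left side over $t$ has modulus at most $\|u\|_\infty/(\sqrt n\,t_n)$, which tends to zero.

Let $(r,\zeta^*)$ be a subsequential limit of $(r_n,\zeta_n)$ under the mixture. Since $E_t\zeta_n^2\le1$, we may pass to the limit on the right side. The function $\varphi(\lambda)=E\{u(r)e^{\mathrm i\lambda\zeta^*}\}$ then satisfies $\varphi'(\lambda)=-\lambda\omega^2\varphi(\lambda)$, so

$$\varphi(\lambda)=E\{u(r)\}\,e^{-\lambda^2\omega^2/2}.$$

Thus $\zeta^*\sim N(0,\omega^2)$ is independent of $r$. Given $r$, the limit in (S4) is standard normal. This proves (b). ∎
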